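# SPECTRA OF SAMPLE COVARIANCE MATRICES WITHOUT CONCENTRATION: ELLIPTICAL WEIGHTS, SPARSE MATRICES AND ARBITRARY DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We study sample covariance matrices whose dimension is comparable to the sample size, without assuming that quadratic forms in the observations concentrate or that the observations are nearly orthogonal.

For arbitrary directions carrying independent weights, we prove that the spectrum is governed by a Marčenko–Pastur-type system whose unknowns are sparse matrices. The error bounds are dimension free, and the limiting system has exactly one solution. We also show that deterministic matrices and independent weights are asymptotically free over the algebra of sparse matrices, and over no smaller algebra.

Every i.i.d. sample can be approximated by this model, so the system describes all possible limiting spectral distributions. These obey a dichotomy: either the tail is at least of Poisson order, or the law comes from mixtures of elliptical distributions and has a density with a sharp universal bound.

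Concentration still enters the proofs, through an inequality for the entrywise $\ell^4$ norm that needs only independence.

**1. Introduction.** When the number of variables $p$ is comparable to the number of observations $n$, sample eigenvalues differ systematically from population eigenvalues. The Marčenko–Pastur equation [18] describes the difference, and many corrections used in statistics and finance rest on it. One would like to know what takes its place when its hypotheses fail.

El Karoui [11] derived the equation from concentration of measure, and found a system of two equations for the generalized elliptical vectors $\lambda_i\Gamma r_i$. He also noted a limitation of these models. Concentration makes the $r_i$ nearly orthogonal, and he advised checking the angles in a data set before using the theory.

That check can fail for ordinary reasons. Two trading days on which the same stock jumps are far from orthogonal. So are two documents that share a rare word, Fourier features of two nearby points, and two copies of an observation in a bootstrap sample. Yet Lemma 6 of [11] shows that the spectral distribution is asymptotically nonrandom for independent observations with any distribution. Our aim is to identify it.

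Earlier work treats two opposite situations. In the first, quadratic forms concentrate, possibly after conditioning on a radius or a class [4, 15, 20, 26, 27], or the marginals have bounded fourth moments [8]. Under strong concentration, optimal local laws are now known [12, 16]. In the second, the data are sparse or heavy tailed, and independence or exchangeability of the coordinates leads to recursions on trees [5, 7, 9]. For a deterministic matrix and independent weights, asymptotic freeness has been proved under incoherence assumptions [1, 14]. Freeness over the diagonal [2] requires permutation invariance, and it is vacuous when one of the two matrices is diagonal. We know of no earlier description that is free of such structural hypotheses.

We show that the general case is a combination of these two situations. Averaging over the weights amounts to replacing them by a deterministic matrix, and this matrix is always nearly sparse. It can be computed from a model on a graph of bounded degree, which reproduces the macroscopic inner products between observations in the metric of the mean resolvent. The other inner products act only through a deterministic matrix inversion, as in the classical equation. No assumption is made on the graph, which need not be tree-like or divisible into small clusters.

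Several ideas come from elsewhere. The effective weight is the self-energy of solid state physics. Diagonal solutions of our system are Soven's coherent potential approximation [23], and the general system resembles the cluster approximations surveyed in [17]. Freeness with amalgamation is due to Voiculescu [25], and our limiting equations have the form of subordination equations [6]. Popa [21] obtained related free independence results for singular abelian subalgebras. The construction in Section 2.3.4 is modeled on the dense model arguments of [24].

Section 2 contains the nonasymptotic theorem. Section 3 gives the limiting system and the freeness theorem. Section 4 treats i.i.d. observations with an arbitrary distribution.

**2. On weighted data with arbitrary directions.** Let $X$ be a deterministic real or complex $p\times N$ matrix with columns $x_i$. Let $D$ be diagonal, with independent entries $d_i\in[0,K]$, where $K\ge1$. We study
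$$S=XDX^*=\sum_{i=1}^N d_ix_ix_i^*.$$
With $d_i=\lambda_i^2$ and $x_i$ proportional to $\Gamma r_i$, this is the model of [11] conditioned on the $r_i$. Bernoulli weights describe subsampling, and Poisson weights describe the bootstrap. Boundedness assumptions are removed in Remark 1. We describe $\mathbf E(S+t)^{-1}$ for $t>0$, which determines the mean of the spectral distribution $F^S$.

We write $1$ for the identity, and $[0,b]$ for the set of Hermitian $a$ with $0\le a\le b$. The operator norm is $\|a\|$, with an essential supremum when $a$ is random. For $N\times N$ matrices, put $\tau(a)=N^{-1}\mathbf E\operatorname{trace}a$ and
$$\|a\|_1=\tau((a^*a)^{1/2}),\qquad \|a\|_2=\tau(a^*a)^{1/2},\qquad [a]_4=\Big(\frac1N\,\mathbf E\sum_{i,j}|a_{ij}|^4\Big)^{1/4}.$$
Then
$$[a]_4^4\le\|a\|^2\|a\|_2^2\le\|a\|^3\|a\|_1.\tag{1}$$
Among bounded matrices, $[\cdot]_4$ sees only macroscopic entries. For instance, a unitary matrix with entries of modulus at most $u$ has $\|a\|_2=1$ but $[a]_4\le\sqrt u$. In this section, $C$ and $c$ denote positive constants that depend only on $K$.

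2.1. *An algebraic lemma.* For $a,b\ge0$, define
$$a\diamond b=a(1+ba)^{-1}=(1+ab)^{-1}a=a^{1/2}(1+a^{1/2}ba^{1/2})^{-1}a^{1/2}.$$
This equals $(a^{-1}+b)^{-1}$ when $a$ is invertible.

LEMMA 1. *For positive elements of a unital $C^*$-algebra, we have $0\le a\diamond b\le a$ and*
$$(1+ba)^{-1}=1-b(a\diamond b),\tag{2}$$
$$\begin{aligned}a\diamond b-a'\diamond b&=(1+a'b)^{-1}(a-a')(1+ba)^{-1},\\ a\diamond b-a\diamond b'&=(a\diamond b)(b'-b)(a\diamond b').\end{aligned}\tag{3}$$
*The map $a\mapsto a\diamond b$ is injective and sends $[0,K]$ onto $[0,K\diamond b]$.*

PROOF. The identities follow by multiplying out, and (3) gives injectivity. The map is increasing on invertible elements, hence everywhere by continuity. An invertible $g\in[0,K\diamond b]$ has the preimage $(g^{-1}-b)^{-1}\in[0,K]$. A general $g$ is the limit of $(1-\varepsilon)g+\varepsilon K\diamond b$, and the preimages form a Cauchy family by (3). □

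In particular, $\|(1+ba)^{-1}\|\le1+\|a\|\|b\|$. Another multiplication, together with (3), gives the following.

FACT 1. *If $R,B\ge0$, $g=R\diamond B$ and $\xi=D-B$, then*
$$1+g\xi=(1+RB)^{-1}(1+RD),\qquad (1+g\xi)^{-1}g=R\diamond D,$$
$$\xi(1+g\xi)^{-1}=(1+BR)(D\diamond R-B\diamond R)(1+RB).$$

For deterministic $R\ge0$, Lemma 1 provides a unique $B(R)\in[0,K]$ such that
$$B(R)\diamond R=\mathbf E(D\diamond R).\tag{4}$$
We call it the *effective weight* of $R$. By (3), the map $R\mapsto B(R)$ is $C$-Lipschitz on $[0,K]$ for $\|\cdot\|_2$.

2.2. *A Marčenko–Pastur-type system with sparse unknowns.* Put $A=X^*X/t$. For every $B\ge0$,
$$X^*(XBX^*+t)^{-1}X=A\diamond B,\qquad t(XBX^*+t)^{-1}=1-t^{-1}X(B\diamond A)X^*.\tag{5}$$
Hence $\mathbf E(S+t)^{-1}=(XB(A)X^*+t)^{-1}$. This only restates the problem, since $B(A)$ involves the whole matrix $A$. The point is that $A$ can be replaced, inside $B(\cdot)$, by a sparse matrix.

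Consider the system
$$Q=(XBX^*+t)^{-1},\qquad \mathbf E\,D(1+RD)^{-1}=B(1+RB)^{-1},\qquad x_i^*Qx_j\approx\big(R(1+BR)^{-1}\big)_{ij}.$$
The second equation says that $B=B(R)$. We measure the error in the third by
$$r(R)=\big[A\diamond B(R)-R\diamond B(R)\big]_4 .$$

THEOREM 1. *For every $N$, every $A\in[0,K]$ and all independent weights in $[0,K]$, the following hold.*

(a) *The effective weight is nearly sparse: for $0<u<1$,*
$$\frac1N\sum_{i,j}|B(A)_{ij}|^2\,1_{|B(A)_{ij}|\le u}\le Cu^c.$$

(b) *Every approximate solution gives the correct answer: for $R\in[0,K]$,*
$$\|B(A)-B(R)\|_2+[A\diamond D-R\diamond D]_4\le C\,r(R)^c.$$

(c) *Sparse approximate solutions exist: for $0<\varepsilon<1/2$, there is $R\in[0,K]$ with $r(R)\le\varepsilon$ and at most $\exp(\varepsilon^{-C})$ nonzero entries in each row.*

In (a), each row has at most $K^2/u^2$ entries above the threshold. By the resolvent identity, (b) implies the Frobenius norm bound
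$$N^{-1/2}\big\|\mathbf E(S+t)^{-1}-(XB(R)X^*+t)^{-1}\big\|_F\le Ct^{-1}r(R)^c.$$
The second term in (b) replaces concentration of quadratic forms. The forms $x_i^*(S+t)^{-1}x_j$ may have fluctuations of order one, but the sparse model reproduces them when it is given the same weights.

When $R$ is sparse, (4) is a local problem. Polynomial approximation of the inverses shows that each entry of $B(R)$ is determined, to any fixed accuracy, by a ball of bounded radius in the graph of $R$. In the simplest case $R=w\cdot1$ and the $d_i=\lambda_i^2$ are i.i.d. Then $B=b\cdot1$, with
$$\frac b{1+bw}=\mathbf E\frac{\lambda^2}{1+\lambda^2w}.$$
Up to normalization, the right side is the integral in the system of [11].

2.3. *Proof of Theorem 1.* We first prove a concentration inequality and use it for matrices of small norm. Analytic continuation then gives (a) and (b). Finally, we construct the sparse solution.

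2.3.1. *Concentration in the entrywise norm.* Let $Y$ be a bounded matrix function of the weights. Denote by $Y^{(l)}$ its value when $d_l$ is replaced by an independent copy. Write $U^\circ$ for the matrix $(|U_{ij}|^2)$.

LEMMA 2. *Suppose that $U_m,V_m$ are finitely many bounded random matrices, that $J$ is deterministic with nonnegative entries, and that for all $i,j$,*
$$\sum_l|Y_{ij}^{(l)}-Y_{ij}|^2\le\sum_m(U_m^\circ JV_m^\circ)_{ij}.$$
*Then, with an absolute constant $C_0$,*
$$[Y-\mathbf EY]_4\le C_0\|J\|^{1/2}\sum_m\min\big([U_m]_4\|V_m\|,\ \|U_m\|[V_m]_4\big).$$

PROOF. The $L^4$ Efron–Stein inequality ([10], Theorem 2) states that
$$\mathbf E|Y_{ij}-\mathbf EY_{ij}|^4\le C_0^4\,\mathbf E\Big(\sum_l|Y_{ij}^{(l)}-Y_{ij}|^2\Big)^2.$$
Summing over $i,j$ gives $[Y-\mathbf EY]_4^2\le C_0^2\sum_m\|U_m^\circ JV_m^\circ\|_2$. Now $\|U^\circ\|_2=[U]_4^2$. Also $\|U^\circ\|\le\|U\|^2$, because all row and column sums of $U^\circ$ are at most $\|U\|^2$. □

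2.3.2. *The case of small norm.* Here we regard the effective weight as a function of $g=R\diamond B$.

LEMMA 3. *There is $\theta>0$, depending only on $K$, with the following property. For every complex matrix $g$ with $\|g\|\le\theta$, there is a unique $\beta(g)$ of norm at most $2K$ such that $\xi=D-\beta(g)$ satisfies $\mathbf E\,\xi(1+g\xi)^{-1}=0$. Put $G_g=(1+g\xi)^{-1}g$. Then, for deterministic $F$ and $\|g\|,\|g'\|\le\theta$,*
$$|\tau(\beta(g)F)|\le2K[F]_4,\qquad [G_g-G_{g'}]_4\le2[g-g']_4,\qquad \|\beta(g)-\beta(g')\|_1\le C[g-g']_4 .$$

PROOF. The equation reads $\beta=\mathbf ED-\mathbf E\,\xi g\xi(1+g\xi)^{-1}$. For small $\theta$, its right side is a contraction of the ball of radius $2K$.

Put $U=(1+g\xi)^{-1}$ and $G=G_g=Ug$. We may assume $\|U\|\le2$ and $4K\theta\le1$. Since $U=1-g\xi U$ and $\mathbf E\xi U=0$,
$$\mathbf EU=1,\qquad \beta(g)=\mathbf E(DU).\tag{6}$$
If $d_l$ changes by $h$, the rank one inversion formula gives
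$$U^{(l)}=U-c_lGe_le_l^*U,\qquad c_l=\frac h{1+hG_{ll}}.$$

Use primes for the objects attached to $g'$, and put $Z=G-G'$. Then $|c_l|\le2K$ and $|c_l-c_l'|\le4K^2|Z_{ll}|$. For deterministic $F,F'$, the matrix $W=UF-U'F'$ has mean $F-F'$, and
$$W_{ij}-W_{ij}^{(l)}=c_lG_{il}W_{lj}+c_lZ_{il}(U'F')_{lj}+(c_l-c_l')G'_{il}(U'F')_{lj}.$$
Apply Lemma 2 with $J$ a multiple of the identity, and with the three pairs $(G,W)$, $(Z,U'F')$ and $(G'\operatorname{diag}Z,U'F')$. Since $[G'\operatorname{diag}Z]_4\le\|G'\|[Z]_4$, we obtain
$$[W]_4\le[F-F']_4+C_1\theta[W]_4+C_1\|F'\|[Z]_4,\tag{7}$$
where $C_1$ depends only on $K$. Choose $\theta\le1/(4C_1)$. We use (7) three times, together with (6) and the bound $|\tau(DW)|\le K[W]_4$.

- Taking $F'=0$ gives $[UF]_4\le2[F]_4$, and hence the first assertion.
- Taking $F=g$ and $F'=g'$ makes $W=Z$, which gives the second.
- Taking $F=F'$ of norm at most one gives $|\tau((\beta(g)-\beta(g'))F)|\le C[g-g']_4$. The third follows by duality. □

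2.3.3. *Analytic continuation.* We use a standard consequence of the three circles theorem. Suppose that a holomorphic function with values in a Banach space is bounded by $C$ on a fixed neighborhood of $[0,1]$, and by $\varepsilon$ on a fixed disc around $0$. Then its norm at $1$ is at most $C\varepsilon^c$.

Fix $R\in[0,K]$. For $\zeta\in[0,1]$, put $T_\zeta=\mathbf E\,D(1+\zeta RD)^{-1}$. By (2),
$$B_\zeta:=B(\zeta R)=T_\zeta(1-\zeta RT_\zeta)^{-1},\qquad g_\zeta:=(\zeta R)\diamond B_\zeta=(1-\zeta RT_\zeta)\zeta R.$$
The inverses have norm at most $1+K^2$, since $(1-\zeta RT_\zeta)^{-1}=1+\zeta RB_\zeta$. Neumann series therefore extend these functions holomorphically, with bound $C$, to a neighborhood of $[0,1]$ that depends only on $K$. By Fact 1, analytic continuation and uniqueness in Lemma 3,
$$B_\zeta=\beta(g_\zeta)\qquad\text{for }|\zeta|\le c.$$

*Proof of* (a). Take $R=A$, and let $F$ consist of the entries of $B(A)$ of modulus at most $u$. Then $\|F\|_2\le K$ and $[F]_4\le\sqrt{Ku}$. The function $\tau(B_\zeta F)$ is bounded by $C$ on the whole neighborhood, and by $C\sqrt u$ near $0$. Its value at $1$ is $\|F\|_2^2$, the quantity in (a).

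*Proof of* (b). Put $B=B(R)$, $\delta=A\diamond B-R\diamond B$ and $\xi_\zeta=D-B_\zeta$. Thus $\|\delta\|\le K$ and $[\delta]_4=r(R)$. Define
$$U(\zeta,s)=\big(1+(g_\zeta+s\delta)\xi_\zeta\big)^{-1},$$
$$H(\zeta,s)=\mathbf E\,\xi_\zeta U(\zeta,s),\qquad G(\zeta,s)=U(\zeta,s)(g_\zeta+s\delta).$$
Fact 1 bounds $U$ on $[0,1]\times\{0\}$. It also bounds $U$ on $\{1\}\times[0,1]$. Indeed, $g_1+s\delta$ is a convex combination of two elements of $[0,K\diamond B]$, so it equals $R_s\diamond B$ for some $R_s\in[0,K]$. Hence $H$ and $G$ are holomorphic and bounded on a fixed neighborhood of these two segments.

Let $|\zeta|,|s|\le c$. By Lemma 3, $B_\zeta=\beta(g_\zeta)$ is within $Cr(R)$ of $\beta(g_\zeta+s\delta)$ in $\|\cdot\|_1$. Substituting the latter for $B_\zeta$ turns $H$ into $0$ and $G$ into $G_{g_\zeta+s\delta}$. By the resolvent identity, the substitution changes each of them by at most $Cr(R)$ in $\|\cdot\|_1$. Lemma 3 and (1) now give
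$$\|H(\zeta,s)\|_1+[G(\zeta,s)-G(\zeta,0)]_4\le Cr(R)^{1/4}.$$

Continue this estimate first to $\zeta=1$, for each small $s$, and then to $s=1$. The result is the bound $Cr(R)^c$ at $(1,1)$. By Fact 1,
$$G(1,1)-G(1,0)=A\diamond D-R\diamond D,$$
$$H(1,1)=(1+BA)\big(B(A)\diamond A-B\diamond A\big)(1+AB).$$
Equations (3) and (1) complete the proof of (b).

2.3.4. *Construction of a sparse solution.* Put $B=B(A)$ and $E=(K^{-1}+B)^{-1/2}$. Then $A\diamond B=Ey_0E$ for some $y_0\in[0,1]$. Given $0<\eta<1/2$, let $y$ minimize
$$\frac\eta2\|y\|_2^2+\frac14[A\diamond B-EyE]_4^4$$
over the matrices in $[0,1]$. Set $g=EyE$ and $h=A\diamond B-g$. Comparison with $y_0$ gives $[h]_4^4\le2\eta$.

Let $\Lambda_{ij}=|h_{ij}|^2h_{ij}$. The optimality condition says that $y$ is the Euclidean projection of $\eta^{-1}E\Lambda E$ onto $[0,1]$. Thus
$$y=\phi(\eta^{-1}E\Lambda E),\qquad \phi(x)=\min(1,\max(0,x)).$$
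By Lemma 1, $g=R\diamond B$ for the matrix
$$R=g^{1/2}(1-g^{1/2}Bg^{1/2})^{-1}g^{1/2}\in[0,K].$$
Here $g^{1/2}Bg^{1/2}\le K^2/(1+K^2)$. Part (b), with the roles of $A$ and $R$ exchanged, gives $\|B(R)-B\|_2\le C\eta^c$. It follows from (1) and (3) that $r(R)\le C\eta^c$.

It remains to approximate $R$. Call a Hermitian matrix $a$ *simple* if $\|a\|\le\eta^{-C}$ and, for every $0<\gamma\le\eta$, there is a Hermitian $a_\gamma$ such that
$$\|a-a_\gamma\|_2\le\gamma,\qquad \|a_\gamma\|\le\gamma^{-C},$$
with at most $\exp(\gamma^{-C})$ nonzero entries per row. The constant will be increased a bounded number of times.

The matrix $B$ is simple by (a). So is $\Lambda$: deleting the entries with $|h_{ij}|\le u$ changes it by at most $K^2u$ in operator norm, and leaves at most $K^2/u^2$ entries per row.

Suppose that $f$ is real and Hölder of exponent $1/2$, with supremum and Hölder constant at most $\eta^{-C}$. Expansion in the two eigenbases and Jensen's inequality give
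$$\|f(a)-f(a_\gamma)\|_2\le\eta^{-C}\gamma^{1/2}.$$
On $[-\gamma^{-C},\gamma^{-C}]$, a Bernstein polynomial of degree $\gamma^{-C'}$ approximates $f$ within $\gamma$, and takes values between $\inf f$ and $\sup f$. Applied to $a_\gamma$, it has at most $\exp(\gamma^{-C''})$ nonzero entries per row. Replacing $\gamma$ by a suitable power shows that $f(a)$ is simple, with approximants whose spectra lie between $\inf f$ and $\sup f$.

In particular, approximants may be chosen with norm at most $\|a\|$. Hence $aba$ is simple whenever $a$ and $b$ are. These rules show in turn that $E$, $y$, $g$ and $R$ are simple. Choose an approximant $R_\eta\in[0,K]$. By (1), (3) and the Lipschitz property of $B(\cdot)$, we still have $r(R_\eta)\le C\eta^c$. Taking $\eta$ to be a sufficiently large power of $\varepsilon$ proves (c). □

**3. The limiting system and freeness over sparse matrices.** In the limit, the third equation of the system becomes an identity between sparse parts. To state it, we take a sequence of models with $\|X\|$ and the weights uniformly bounded, $p\to\infty$ and $N/p\to\alpha\in(0,\infty)$. Limits are taken along a free ultrafilter. This loses nothing, since every subsequential limit is a limit along some ultrafilter.

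3.1. *The sparse part of a matrix.* Let $\mathcal R$ be the algebra of uniformly bounded sequences of random $N\times N$ matrices, depending on the weights, modulo the sequences with $\lim\|a\|_2=0$. This tracial ultraproduct is a von Neumann algebra with trace $\tau$. Deterministic sequences form a subalgebra $\mathcal M$, and $\mathbf E$ is the conditional expectation onto it. By (1), $[\cdot]_4$ passes to the limit as a seminorm. We call $a$ *flat* if $[a]_4=0$.

Let $\mathcal S_0\subset\mathcal M$ consist of the sequences with a bounded number of nonzero entries in each row and column. It is a $*$-algebra. Let $\mathcal S$ be its weak closure, and let $\mathcal P:\mathcal M\to\mathcal S$ be the trace preserving conditional expectation.

LEMMA 4. *For $a\in\mathcal M$, let $a^u$ retain only the entries of modulus greater than $u$ in a representative of $a$. Then $\|a^u-\mathcal Pa\|_2\to0$ as $u\downarrow0$. Moreover, $\mathcal Pa=0$ if and only if $a$ is flat.*

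PROOF. Let $L$ bound the norms of the representative. There are at most $L^2/u^2$ retained entries in each row and column, so $a^u\in\mathcal S_0$. For $u'<u$,
$$\|a^{u'}-a^u\|_2^2=\|a^{u'}\|_2^2-\|a^u\|_2^2.$$
Hence $a^u$ converges in $L^2(\mathcal S)$. For $s\in\mathcal S_0$, we have $\tau((a-a^u)s)=O(u)$, which identifies the limit as $\mathcal Pa$. The last assertion follows from the monotonicity of $\|a^u\|_2$ and from
$$u^2\|a^u\|_2^2\le[a]_4^4\le L^2u^2+L^2\|a^u\|_2^2.\qquad\square$$

3.2. *Existence and uniqueness.*

THEOREM 2. *Fix $t>0$ and put $A=X^*X/t$. The system*
$$\mathbf E(D\diamond R)=B\diamond R,\qquad \mathcal P(A\diamond B)=R\diamond B\tag{8}$$
*has exactly one solution in positive elements $R,B$ of $\mathcal S$. It satisfies $B=B(A)$, and the Stieltjes transform $m$ of the limiting spectral distribution of $S$ is given by*
$$1-t\,m(-t)=\alpha\,\tau\big(BR(1+BR)^{-1}\big).\tag{9}$$
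*Starting from $B=K$, and solving alternately the second equation for $R$ and the first for $B$, gives a sequence that converges to this solution in $\|\cdot\|_2$.*

PROOF. We may choose $K$ so that $A\le K$. Theorem 1(a) shows that $B=B(A)$ belongs to $\mathcal S$. Therefore $0\le\mathcal P(A\diamond B)\le K\diamond B$, and Lemma 1 provides $R\in\mathcal S\cap[0,K]$ satisfying the second equation. By Lemma 4, $A\diamond B-R\diamond B$ is flat. Theorem 1(b), with $A$ and $R$ exchanged, gives $B(R)=B$. This is the first equation.

Conversely, any positive solution has $R\le K$, $B=B(R)$ and $r(R)=0$. Thus $B=B(A)$, and the second equation determines $R$. Formula (9) follows from (5), because $\tau(B(A\diamond B))=\tau(B\,\mathcal P(A\diamond B))$.

Each step of the iteration is a map $b\mapsto\Phi(b)$ defined by $\Phi(b)\diamond b=\mathcal E(a\diamond b)$, where $\mathcal E$ is a conditional expectation and $b$ lies in its range. We claim that $\Phi$ reverses order. For invertible $a$, put $G=(a^{-1}+b)^{-1}$ and $g=\mathcal EG$. The derivative of $\Phi(b)^{-1}=g^{-1}-b$ in a direction $h\ge0$ is
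$$g^{-1}\mathcal E\big((G-g)h(G-g)\big)g^{-1}\ge0.$$
The claim follows for all $a\ge0$ by continuity. The successive values of $B$ therefore decrease, and they lie in $\mathcal S$ by Theorem 1(a). They converge in $\|\cdot\|_2$, and (3) shows that the limit solves (8). □

REMARK 1. It suffices that $F^{XX^*}$ and $\mathbf EF^D$ be tight. Replace the singular values of $X$ and the weights that exceed $L$ by zero. The rank inequality ([3], Theorem A.44),
$$\sup_x|F^{YY^*}(x)-F^{ZZ^*}(x)|\le\operatorname{rank}(Y-Z)/p,\tag{10}$$
shows that the laws given by Theorem 2 converge, as $L\to\infty$, to the limit for the original model.

Here is an application to Fourier features. For a set $\Lambda$ of characters of an abelian group of order $N$, let $P_\Lambda$ be the orthogonal projection onto their span. Random sets $\Lambda$ were treated in [13]. For an arbitrary set, only its large Fourier coefficients matter.

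COROLLARY 1. *Suppose that the weights are i.i.d. and that*
$$\max_g\frac1N\Big|\sum_{\chi\in\Lambda}\chi(g)-\sum_{\chi\in\Lambda'}\chi(g)\Big|\to0.$$
*Then $D^{1/2}P_\Lambda D^{1/2}$ and $D^{1/2}P_{\Lambda'}D^{1/2}$ have the same limiting spectral distribution.*

PROOF. Put $A=P_\Lambda/t$ and $A'=P_{\Lambda'}/t$. The hypothesis makes $A-A'$ flat. By translation invariance, $B=B(A)$ is a convolution operator, so it commutes with both projections. Hence
$$A\diamond B-A'\diamond B=(P_\Lambda-P_{\Lambda'})(t+B)^{-1}.$$
Since $(t+B)^{-1}\in\mathcal S$, the right side is annihilated by $\mathcal P$. The two systems (8) thus have the same solution, and (9) applies. □

3.3. *Freeness.* The separation into a sparse and a flat part holds for all joint moments. Let $\mathcal L_0\subset\mathcal R$ consist of the sequences $f$ for which there is a deterministic graph of bounded degree such that:

- $f_{ij}=0$ unless $j\in V_1(i)$;
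- the $i$th row of $f$ depends only on the weights in $V_1(i)$.

Here $V_k(i)$ is the ball of radius $k$ around $i$. Passing to powers of the graph shows that $\mathcal L_0$ is a $*$-algebra. Its weak closure $\mathcal L$ contains $D$ and $\mathcal S$, and $\mathbf E\mathcal L=\mathcal S$.

THEOREM 3. *The algebras $\mathcal M$ and $\mathcal L$ are free with amalgamation over $\mathcal S$. That is, $\mathcal P\mathbf E$ vanishes on every alternating product of flat elements of $\mathcal M$ and mean zero elements of $\mathcal L$.*

The Appendix shows that $\mathcal S$ cannot be replaced by a smaller algebra.

PROOF. By Kaplansky's density theorem, we may take the random factors in $\mathcal L_0$, with centered representatives and a common graph. Call
$$Y=a_0f_1a_1\cdots f_ka_k$$
a *word* if the $a_m$ are deterministic and flat and the $f_m\in\mathcal L_0$ are centered. Its initial segments are $Y_m=a_0f_1\cdots f_ma_m$. Constants may now depend on the factors, but not on $N$.

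*Means.* Suppose that $Y_0,\dots,Y_k$ are flat. We claim that
$$\mathbf E(fYh)=0\qquad\text{for }f,h\in\mathcal L_0\text{ with }\mathbf Ef=0.\tag{11}$$
Put $Z=Yh$, and let $Z^{[i]}$ be its value after resampling the weights in $V_1(i)$. This matrix is independent of the $i$th row of $f$. The $i$th row of $\mathbf E(fZ)$ is therefore
$$\sum_{j\in V_1(i)}\mathbf E\,f_{ij}(Z-Z^{[i]})_{j\cdot}\,.$$
Telescoping writes $Z-Z^{[i]}$ as a sum of terms $Y_mW_m$, where $W_m$ is bounded and has nonzero rows only in $V_2(i)$. The squared norm of the displayed row is thus at most
$$C\sum_m\sum_{j,l\in V_2(i)}\mathbf E|(Y_m)_{jl}|^2.$$
Sum over $i$. There are $O(N)$ pairs $(j,l)$, and each occurs a bounded number of times. The Cauchy–Schwarz inequality gives $\|\mathbf E(fZ)\|_2^2\le C\sum_m[Y_m]_4^2=0$.

*Fluctuations.* We show by induction on $k$ that every word is flat. The case $k=0$ holds by definition. For $k\ge1$, the induction hypothesis and (11) give $\mathbf EY=0$.

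Resampling $d_l$ changes each $f_m$ only on $V_2(l)\times V_2(l)$. Expand $Y^{(l)}-Y$, and group the terms by the first and last positions at which this change is selected. We get
$$Y^{(l)}-Y=\sum_{1\le m\le m'\le k}Y_{m-1}\,C^l_{mm'}\,Z_{m'},\qquad Z_{m'}=a_{m'}f_{m'+1}\cdots a_k,$$
where $C^l_{mm'}$ is bounded and supported on $V_2(l)\times V_2(l)$. Lemma 2 applies to the pairs $(Y_{m-1},Z_{m'})$, with
$$J_{jj'}=C\,\#\{l:j,j'\in V_2(l)\}.$$
This matrix has bounded row and column sums. Hence $[Y]_4\le C\sum_{m<k}[Y_m]_4=0$.

Thus (11) holds for all words. Every alternating product containing a random factor has mean zero, and the remaining case is Lemma 4. □

REMARK 2 (Correlation matrices). The treatment of correlation matrices in [11] rests on concentration of $V=\operatorname{diag}S$. In general $V$ does not concentrate, but it belongs to $\mathcal L$ when the rows and columns of $X$ are indexed together. Indeed, in $V_{kk}=\sum_i|X_{ki}|^2d_i$, replace $d_i$ by its mean whenever $|X_{ki}|\le u$. The result lies in $\mathcal L_0$, and the mean squared error is at most $K^2\|X\|^2u^2$. When $V$ is bounded below, Theorem 3 therefore also determines the limiting moments of $V^{-1/2}SV^{-1/2}$.

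**4. Observations with an arbitrary distribution.** We now let
$$S=\sum_{i=1}^nv_iv_i^*,$$
where the $v_i$ are independent copies of a vector $v\in\mathbb R^p$. The normalization is absorbed into $v$, whose law may depend on $n$ in any way. No moments are assumed. Let $\mathcal C_\rho$ be the set of probability measures that arise as weak limits of $\mathbf EF^S$ along sequences with $n\to\infty$ and $p/n\to\rho\in(0,\infty)$. By [11], Lemma 6, these are also the almost sure limits of $F^S$.

A *Poisson model of order $M$* is a sequence $XDX^*$ in which $X$ is real, deterministic and $p\times Mn$, the laws $F^{XX^*}$ are tight, and the weights are i.i.d. Poisson with mean $1/M$. Theorem 2 and Remark 1 describe its limits. These models will play the role that compound Poisson laws play among limits of sums. We first describe the laws that play the Gaussian role.

4.1. *Mixtures of elliptical distributions.* The argument for the last assertion below is a variant of the usual leave-one-out method; compare [4, 15].

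LEMMA 5. *Suppose that $\|v\|^2\le L$ and $n\mathbf Evv^*\le L$. There is a unique Stieltjes transform $Q$ of a matrix-valued probability measure on $[0,\infty)$ such that*
$$Q(z)=\Big(n\,\mathbf E\frac{vv^*}{1+v^*Q(z)v}-z\Big)^{-1}.\tag{12}$$
*Let $\mu_v$ be the law with Stieltjes transform $m=p^{-1}\operatorname{trace}Q$. Then $|1+zm(z)|\le\sqrt{n/p}$ on $\mathbb C^+$. If $\kappa=n\mathbf E(v_1^*v_2)^4$ and $t\ge2L$, then*
$$|\mathbf E\operatorname{trace}(S+t)^{-1}-\operatorname{trace}Q(-t)|\le C_{L,t}(1+n\sqrt\kappa).$$

PROOF. Write $\|\cdot\|_{\rm tr}$ for the unnormalized trace norm. At $z=-t$, let $\Psi(Q)$ be the right side of (12). On positive matrices, $\Psi$ is $L^2/t^2$-Lipschitz for this norm. It therefore has a unique fixed point $Q(-t)$ when $t\ge2L$.

For a real deterministic matrix $Y$ and the tensor $T=\mathbf Ev^{\otimes4}$,
$$n\mathbf E(v_1^*Yv_2)^4=n\langle T,Y^{\otimes4}T\rangle\le\|Y\|^4\kappa.$$
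Let $G=(S+t)^{-1}$, let subscripts indicate deleted observations, and put $\bar Q=\mathbf EG_1$. Deleting $v_2$ changes $v_1^*G_1v_1$ by at most $(v_1^*G_{12}v_2)^2$. The Efron–Stein inequality, applied conditionally on $v_1$, gives
$$\mathbf E\big(v_1^*(G_1-\bar Q)v_1\big)^2\le\kappa/t^4.$$
Insert this bound and $\|G-G_1\|_{\rm tr}\le1/t$ in the identity
$$1=t\,\mathbf EG+n\,\mathbf E\frac{v_1v_1^*G_1}{1+v_1^*G_1v_1}.$$
We find $\|\bar Q-\Psi(\bar Q)\|_{\rm tr}\le C_{L,t}(1+n\sqrt\kappa)$. By contraction,
$$\|\mathbf EG-Q(-t)\|_{\rm tr}\le C_{L,t}(1+n\sqrt\kappa).\tag{13}$$

Now fix $n$ and $p$, and take $nk$ copies of $v\otimes\omega$, where $\omega$ is independent of $v$ and uniform on the unit sphere of $\mathbb R^k$. This model has the same bound $L$, fixed point $Q(-t)\otimes1$, and fourth moment parameter at most $3\kappa/k$. By (13), the normalized partial trace of its mean resolvent tends to $Q(-t)$ as $k\to\infty$. The corresponding matrix-valued measures have first moments at most $L$, so they have a limit. Its Stieltjes transform satisfies (12) by analytic continuation. Uniqueness follows from uniqueness for $t\ge2L$.

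Finally, fix $z\in\mathbb C^+$, and put $Y=\operatorname{Im}Q>0$ and $q=v^*Qv$. The imaginary part of (12) gives
$$Y\ge n\,\mathbf E\,\frac{(v^*Yv)\,Q^*vv^*Q}{|1+q|^2}.$$
Multiply by $Y^{-1}$ and take traces. Since $|q|^2\le(v^*Yv)(v^*QY^{-1}Q^*v)$, we obtain $n\mathbf E|q/(1+q)|^2\le p$. By (12), $p(1+zm)=n\mathbf E\,q/(1+q)$, and the Cauchy–Schwarz inequality finishes the proof. □

The proof identifies $\mu_v$ as the limiting spectral distribution for $v\otimes\omega$, which is elliptical given $v$. Let $\mathcal G_\rho$ be the set of probability measures that are weak limits of laws $\mu_v$ with $p/n\to\rho$. A diagonal argument shows that $\mathcal G_\rho\subset\mathcal C_\rho$, and that $\mathcal C_\rho$ is closed.

4.2. *The possible limiting spectral distributions.*

THEOREM 4. *Suppose that $p/n\to\rho$ and that $\mathbf EF^S$ converges weakly to a probability measure $\mu$.*

(a) *For every positive integer $M$, there is a Poisson model of order $M$, with directions in the support of $v$, all of whose limits lie within Lévy distance $2/(M\rho)$ of $\mu$. The set $\mathcal C_\rho$ is exactly the closure of the set of laws obtained from* (8), (9) *and Remark 1 for Poisson models.*

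(b) *At least one of the following holds.*

- *There is $C<\infty$ such that $\mu([x,\infty))\ge\exp(-Cx\log x)$ for all large $x$.*
- *The law $\mu$ belongs to $\mathcal G_\rho$. On $(0,\infty)$ it is absolutely continuous, with density at most $1/(\pi\sqrt\rho\,x)$.*

For example, a compactly supported limit has no nonzero atom and no singular continuous part, whatever the distribution of the data. Part (b) parallels the fact that an infinitely divisible law with tails lighter than Poisson order is Gaussian ([22], Section 26).

Both bounds are sharp. If $v$ is a uniformly chosen coordinate vector, then $\mu$ is a Poisson law, which is purely atomic and has tail $\exp(-(1+o(1))x\log x)$. The Marčenko–Pastur density equals $1/(\pi\sqrt\rho\,x)$ at $x=1+\rho$.

4.2.1. *Reduction to a Poisson model.* Let the columns of $X$ be $Mn$ independent copies of $v$, and draw $n$ of them with replacement. The expected number of repeated indices is at most $n/(2M)$. Replacing the repetitions by fresh copies of $v$ produces an i.i.d. sample. Changing the number of draws to a Poisson variable with mean $n$ produces $XDX^*$ with the required weights. By (10), this coupling satisfies
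$$\mathbf E\sup_x|F^{XDX^*}(x)-F^S(x)|\le\frac{n/(2M)+\sqrt n}p.$$
The expected Lévy distance from $F^{XDX^*}$ to $\mu$ is thus at most $1/(2M\rho)+o(1)$.

Since $XX^*$ is a sum of $M$ copies of $S$, Weyl's inequalities give
$$\mathbf EF^{XX^*}((ML,\infty))\le M\,\mathbf EF^S((L,\infty)).$$
Hence $\mathbf E\int\varphi\,dF^{XX^*}$ is bounded for some nonnegative $\varphi$ increasing to infinity. By Markov's inequality, we can fix a realization of $X$ for which this integral and the conditional expected Lévy distance are both at most three times their means. This is the required model.

Conversely, a Poisson model differs by $O(\sqrt n)$ observations, on average, from an i.i.d. sample drawn from its columns. Its limits therefore belong to $\mathcal C_\rho$. This proves (a).

4.2.2. *Truncation.* Fix $0<\gamma<1$. By tightness, choose $L_1$ so that the expected number of eigenvalues of $S$ above $L_1$ is at most $\gamma n$. Let $H$ be the $n\times n$ Gram matrix, let $\Pi=1_{H>L_1}$, and put $S_1=S-v_1v_1^*$. Then $\mathbf E\Pi_{11}\le\gamma$, and
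$$\frac1{1+v_1^*(1+S_1)^{-1}v_1}=\big((1+H)^{-1}\big)_{11}\ge\frac{1-\Pi_{11}}{1+L_1}.$$
For $P=1_{S_1\le L_1}$ and $L_2=2(1+L_1)^2$, it follows that $\|Pv_1\|^2\le L_2$ with probability at least $1-2\gamma$. The expected corank of $P$ is at most $\gamma n$. Since $P$ is independent of $v_1$, we can fix a deterministic $P$ with
$$n^{-1}\operatorname{corank}P+\mathbf P(\|Pv\|^2>L_2)\le3\gamma.$$

Put $w=Pv\,1_{\|Pv\|^2\le L_2}$. At most $\gamma n$ eigenvalues of $n\mathbf Eww^*$ exceed $L=L_2/\gamma$. Projecting away their eigenvectors gives a vector $\tilde v$ that satisfies the hypotheses of Lemma 5. Each ordered eigenvalue of the resulting matrix $\tilde S$ is at most the corresponding eigenvalue of $S$. By (10), the mean spectral distribution functions differ by at most $4\gamma n/p$. Let $\kappa_n$ be the fourth moment parameter of $\tilde v$.

4.2.3. *Proof of the dichotomy.* Suppose first that $\kappa_n\to0$ for every $\gamma$. By Lemma 5, the Stieltjes transforms of $\mathbf EF^{\tilde S}$ and $\mu_{\tilde v}$ agree asymptotically on a half-line. Both sequences are tight, so their Lévy distance tends to zero. Letting $\gamma\downarrow0$ gives $\mu\in\mathcal G_\rho$. The bound in Lemma 5 passes to the limit:
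$$\Big|\int\frac x{x-z}\,d\mu(x)\Big|\le\rho^{-1/2},\qquad z\in\mathbb C^+.$$
Stieltjes inversion shows that $x\,d\mu(x)$ has density at most $1/(\pi\sqrt\rho)$.

Otherwise, there are $\gamma$ and a subsequence along which $\kappa_n\ge\kappa_0>0$. Let $y$ be a further independent copy of $\tilde v$. Put
$$\eta=\frac{\kappa_0}{2L^2},\qquad \pi(y)=n\,\mathbf P\big((y^*\tilde v)^2>\eta\mid y\big).$$
We have $n\mathbf E((y^*\tilde v)^2\mid y)\le L^2$. Therefore $\pi(y)\le L^2/\eta$ and $\kappa_0\le\eta L^2+L^4\mathbf E\pi(y)$. It follows that $\mathbf P(\pi(y)\ge c)\ge c$ for some $c>0$ independent of $n$.

Fix $k$. With probability at least $c\,e^{-c}c^k/k!-o(1)$, there are $k$ observations with $(y^*\tilde v_i)^2>\eta$. Let $S'$ be their contribution to $\tilde S$, so that $S'\le kL$. The function $f(x)=x/(x+kL)$ is operator monotone. On this event,
$$y^*f(\tilde S)y\ge y^*f(S')y\ge\frac{y^*S'y}{2kL}\ge\frac\eta{2L}.$$
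Put $x_k=k\eta/(4L)$ and $\Pi_k=1_{\tilde S\ge x_k}$. The eigenvalues below $x_k$ contribute at most $\eta/(4L)$ to the left side. Hence $y^*\Pi_ky\ge\eta/(4L)$ on the same event.

On the other hand, independence gives $\mathbf E\,y^*\Pi_ky\le(L/n)\,\mathbf E\operatorname{rank}\Pi_k$. Since the eigenvalues of $S$ dominate those of $\tilde S$, the portmanteau theorem yields
$$\mu([x_k,\infty))\ge c'c^k/k!\qquad\text{for every }k,$$
with $c'>0$ independent of $k$. This is the first alternative. □

**5. Conclusion.** The Marčenko–Pastur mechanism survives when the observations are not nearly orthogonal. The unknowns of the elliptical system become sparse matrices, and the additional information they carry is that of the macroscopic inner products in the metric of the mean resolvent. This holds for arbitrary directions with independent weights, and by approximation for every i.i.d. sample with a limiting spectrum.

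The sparse problem will not have a closed form in general, since it includes random operators on any graph of bounded degree. For a continuous distribution, our description passes through Poisson models of increasing order, and the constants of Theorem 1 are not uniform in that order. We do not know whether the exponential bound in Theorem 1(c) can be made polynomial.

## APPENDIX

**On the minimality of the sparse algebra.**

FACT 2. *Let the weights be i.i.d. with a fixed bounded law of variance $\sigma^2>0$. If $D$ is free from $\mathcal M$ over a von Neumann subalgebra $\mathcal N\subset\mathcal M$, then $\mathcal S\subset\mathcal N$.*

PROOF. Put $\xi=D-\mathbf ED$. By the characterization of freeness in [19], all $\mathcal M$-valued free cumulants of $\xi$ take their values in $\mathcal N$. The second cumulant is $\mathbf E(\xi a\xi)=\sigma^2\operatorname{diag}a$. Thus $\mathcal N$ contains every deterministic diagonal sequence.

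The fourth cumulant is
$$\mathbf E(\xi a\xi b\xi c\xi)-\sigma^4(\operatorname{diag}a)\,b\,(\operatorname{diag}c)-\sigma^4\operatorname{diag}\big(a(\operatorname{diag}b)c\big).$$
For $i\ne j$, its $(i,j)$ entry is $\sigma^4a_{ij}b_{ji}c_{ij}$. Take $a=c$ to be a permutation matrix and $b$ its transpose. This shows that $\mathcal N$ contains every sequence of permutation matrices. By König's edge coloring theorem, each element of $\mathcal S_0$ is a finite sum of products of a diagonal matrix and a permutation matrix. □

## REFERENCES

[1] Anderson, G. W. and Farrell, B. (2014). Asymptotically liberating sequences of random unitary matrices. *Adv. Math.* **255** 381–413.

[2] Au, B., Cébron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021). Freeness over the diagonal for large random matrices. *Ann. Probab.* **49** 157–179.

[3] Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, New York.

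[4] Bai, Z. and Zhou, W. (2008). Large sample covariance matrices without independence structures in columns. *Statist. Sinica* **18** 425–442.

[5] Belinschi, S., Dembo, A. and Guionnet, A. (2009). Spectral measure of heavy tailed band and covariance random matrices. *Comm. Math. Phys.* **289** 1023–1055.

[6] Belinschi, S., Mai, T. and Speicher, R. (2017). Analytic subordination theory of operator-valued free additive convolution and the solution of a general random matrix problem. *J. Reine Angew. Math.* **732** 21–53.

[7] Benaych-Georges, F. and Cabanal-Duvillard, T. (2012). Marchenko–Pastur theorem and Bercovici–Pata bijections for heavy-tailed or localized vectors. *ALEA* **9** 685–715.

[8] Boedihardjo, M. (2015). Limit distributions of sample covariance matrices are compound free Poisson. Available at arXiv:1511.00049.

[9] Bordenave, C. and Lelarge, M. (2010). Resolvent of large random graphs. *Random Structures Algorithms* **37** 332–352.

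[10] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

[11] El Karoui, N. (2009). Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond. *Ann. Appl. Probab.* **19** 2362–2405.

[12] Fan, Z., Ma, R., Paquette, E. and Wang, Z. (2026). Anisotropic local law for non-separable sample covariance matrices. Available at arXiv:2602.17960.

[13] Farrell, B. (2011). Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices. *J. Fourier Anal. Appl.* **17** 733–753.

[14] Kunisky, D. (2023). Generic MANOVA limit theorems for products of projections. Available at arXiv:2301.09543.

[15] Louart, C. and Couillet, R. (2018). Concentration of measure and large random matrices with an application to sample covariance matrices. Available at arXiv:1805.08295.

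[16] Ma, R. and Misiakiewicz, T. (2026). The anisotropic local law for sample covariance matrices under quadratic-form concentration. Available at arXiv:2609.09440.

[17] Maier, T., Jarrell, M., Pruschke, T. and Hettler, M. H. (2005). Quantum cluster theories. *Rev. Modern Phys.* **77** 1027–1080.

[18] Marčenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues in certain sets of random matrices. *Mat. Sb. (N.S.)* **72** 507–536.

[19] Nica, A., Shlyakhtenko, D. and Speicher, R. (2002). Operator-valued distributions. I. Characterizations of freeness. *Int. Math. Res. Not.* **2002** 1509–1538.

[20] Pajor, A. and Pastur, L. (2009). On the limiting empirical measure of eigenvalues of the sum of rank one matrices with log-concave distribution. *Studia Math.* **195** 11–29.

[21] Popa, S. (2014). A II₁ factor approach to the Kadison–Singer problem. *Comm. Math. Phys.* **332** 379–414.

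[22] Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press, Cambridge.

[23] Soven, P. (1967). Coherent-potential model of substitutional disordered alloys. *Phys. Rev.* **156** 809–813.

[24] Trevisan, L., Tulsiani, M. and Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *24th IEEE Conference on Computational Complexity* 126–136.

[25] Voiculescu, D. (1995). Operations on certain non-commutative operator-valued random variables. *Astérisque* **232** 243–275.

[26] Xie, X. (2026). Radial Marchenko–Pastur laws: Projection characterizations and rigidity. Available at arXiv:2609.08328.

[27] Yaskov, P. (2015). The necessary and sufficient conditions in the Marchenko–Pastur theorem. Available at arXiv:1511.02711.
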